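# A Sharp Isometry Threshold for Robust Log-Contrast Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-contrast regression with the Huber loss and a Lasso penalty is used to analyze compositional data with outliers. Hua, Xiao and Xin (2026) bounded its $\ell_1$ error under restricted eigenvalue, restricted isometry and localization conditions. These conditions fail whenever a subcomposition is small and, for the usual tuning, whenever $n<p$. In this paper, we impose eigenvalue bounds only on sparse log-contrasts and determine the sharp threshold for their isometry constant, at every ratio of order to sparsity and every penalty level. Below the threshold, the $\ell_1$ error is at most a constant multiple of $s\lambda/\delta^-$ for every subcomposition structure, and the constant stays bounded as the threshold is approached. Above it, the error can be arbitrarily large. Localization is replaced by stability under the deletion of a number of samples whose order is optimal. For random designs, the same tools give the usual minimax rates from $n\gtrsim s\log(ep/s)$ samples and accommodate heavy tails and adversarial responses.

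## 1 Introduction

Sequencing measures the abundances of microbial taxa only relative to one another. The log-contrast model of Aitchison and Bacon-Shone (1984) respects this by regressing a response on log-abundances with coefficients that sum to zero. Lin et al. (2014) added a Lasso penalty, and Shi et al. (2016) imposed one zero-sum constraint on each taxonomic group. Robust versions have been studied by Mishra and Müller (2022), Han et al. (2023) and Hua et al. (2026).

The main theorem of Hua et al. (2026) bounds the $\ell_1$ error of the constrained Huber–Lasso by $s\lambda(k_0+1/\kappa)/\phi_0$. Here $s$ is the sparsity, $\lambda$ is the penalty level, $\lambda/\kappa$ bounds the noise score, and $\phi_0$ is the margin in a restricted isometry property (RIP). That property is imposed on all sparse vectors, including those that violate the constraints. The estimator, however, sees the design only through vectors that satisfy them. We therefore ask what must be assumed about sparse log-contrasts alone.

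Suppose that the eigenvalues of the design on log-contrasts with at most $ts+2$ free parameters lie in $[\delta^-,\delta^+]$. Put $\delta=(\delta^+-\delta^-)/(\delta^++\delta^-)$. We find an explicit threshold $\delta^*$, depending on $t$ and $\kappa$, with the following two properties.

- If $\delta<\delta^*$, then $\|\hat\beta-\beta^*\|_1\le \frac{8\kappa}{\kappa-1}\frac{s\lambda}{\delta^-}$, whatever the number and sizes of the groups (Theorem 1). The bound involves no margin and no $k_0$, and no restricted eigenvalue condition is assumed.
- If $\delta>\delta^*$ and $s$ is large, no finite bound holds (Theorem 2).

For $t=2$ the threshold condition reads $2\kappa\delta^->(\kappa+1)\delta^+$. As $\kappa\to\infty$, the threshold tends to $t/(8-t)$ for $t\le2$ and to $(t-1)/(t+1)$ for $t\ge2$. Thus the constant $1/\sqrt2$ of unconstrained sparse recovery becomes $1/3$.

Section 2 describes the model and earlier guarantees. Section 3 develops a rounding scheme that preserves the constraints. Section 4 proves the error bound, and Section 5 proves its sharpness. Section 6 treats random designs with outliers, and Section 7 concludes.

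## 2 Robust Log-Contrast Regression

### 2.1 Subcomposition Log-Contrast Regression

Let $Z\in\mathbb R^{n\times p}$ be the matrix of log-abundances, with rows $z_i^\top$. The taxa are partitioned into blocks $G_1,\dots,G_m$. The space of log-contrasts is
$$V=\{v\in\mathbb R^p:C^\top v=0\}=\Big\{v:\sum_{j\in G_l}v_j=0\ \text{ for }l=1,\dots,m\Big\},$$
where the columns of $C$ are the normalized block indicators. The standard log-contrast model has $m=1$.

We observe $y=Z\beta^*+\epsilon$, where $\beta^*\in V$ has support $S$ of size $s\ge2$. The estimator is any minimizer
$$\hat\beta\in\arg\min_{\beta\in V}\Big\{\frac1n\sum_{i=1}^nh_\tau(y_i-z_i^\top\beta)+\lambda\|\beta\|_1\Big\},\tag{1}$$
where $\lambda,\tau>0$. The Huber loss is determined by $h_\tau(0)=0$ and $h_\tau'(x)=\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$. We write $\zeta=n^{-1}\sum_i\psi_\tau(\epsilon_i)z_i$ for the score and $\mathcal I_\tau=\{i:|\epsilon_i|\le\tau/2\}$ for the set of inliers.

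### 2.2 Error Bounds under Constraints

Let $\widetilde Z=Z(I-CC^\top)$ and $k_0=\|I-CC^\top\|_\infty$. Hua et al. (2026) assume a score bound and a restricted eigenvalue bound $\phi_I>0$ on a cone. They further require
$$(3\kappa-1)\delta_{2s}^--(\kappa+1)\delta_{2s}^+\ge4\kappa\phi_0>0,\qquad \frac{2(\kappa+1)\sqrt s\lambda}{\kappa\phi_I}<\frac{\tau}{2K_Z}.\tag{2}$$
Here $\delta^\pm_{2s}$ bound the eigenvalues of $\widetilde Z^\top\widetilde Z/n$ on all $2s$-sparse vectors, the lower one using inliers only, and $K_Z\ge\max_i\|\widetilde z_i\|_2$. The first inequality goes back to Shi et al. (2016).

Each part of (2) excludes cases of interest.

- If a block has at most $2s$ taxa, its indicator is a $2s$-sparse null vector of $\widetilde Z$, so the first inequality cannot hold. This happens in the subcomposition simulations of Hua et al. (2026), where $s=7$ and three blocks have sizes $10$, $6$ and $4$.
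- We have $K_Z^2\ge p\delta_{2s}^-$ and $\phi_I\le\delta_{2s}^+<3\delta_{2s}^-$, so the second inequality forces $\lambda^2/\tau^2<\delta_{2s}^-/(sp)$. With normalized columns and $\lambda\asymp\tau\sqrt{(\log p)/n}$, this means $n\gtrsim sp\log p$.

### 2.3 Sharp Thresholds without Constraints

For $\ell_1$ minimization without linear constraints on the coefficients, the sharp isometry threshold of order $ts$ is $\sqrt{(t-1)/t}$ for $t\ge4/3$ (Cai and Zhang, 2014) and $t/(4-t)$ for $t<4/3$ (Zhang and Li, 2018). Zhang (2026) obtained the same thresholds for the Lasso, with error constants that diverge at the threshold. Traonmilin and Gribonval (2018) gave a variational expression for a sufficient isometry constant in general cone models.

From Cai and Zhang (2014) we take the idea of writing a vector as an average of sparse vectors and then polarizing. Their argument tests the error against its largest coordinates, which need not form a log-contrast. We instead use a balanced test vector and round it inside $V$. We also shrink it by an amount tied to $\lambda$, which removes the margin from the bound.

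## 3 Sparse Rounding of Log-Contrasts

### 3.1 Preliminaries on Rounding

For a symmetric bilinear form $Q$ we write $Q(v)=Q(v,v)$. The coordinate vectors are denoted by $e_j$.

**Definition 1.** The *order* of $v\in V$ is its number of nonzero entries minus the number of blocks that its support meets.

The order counts the free parameters of a log-contrast with the given support. A vector of order at most $k$ has at most $k+\min(m,k)$ nonzero entries.

The next lemma adapts the pivotal method of Deville and Tillé (1998) to signed vectors with zero block sums.

**Lemma 1.** *Let $v\in V$, $\theta>0$ and $F\subseteq\{1,\dots,p\}$, and put $J=\{j\notin F:0<|v_j|<\theta\}$. There is a finite martingale in $V$, starting at $v$ and with increments of order at most $2$, whose last value $\tilde v$ has the following properties.*

1. *$\tilde v_j=v_j$ for $j\notin J$, $\tilde v_j$ lies between $0$ and $\theta\,\mathrm{sign}(v_j)$ for $j\in J$, and $\|\tilde v\|_1=\|v\|_1$.*
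2. *Call $j\in J$ fractional if $0<|\tilde v_j|<\theta$. Every block has at most one fractional index, except that one block may have two. Apart from these, $\tilde v$ has at most $\sum_{j\notin F}\min(1,|v_j|/\theta)$ nonzero entries outside $F$.*
3. *$\mathbb E\|\tilde v\|_2^2\le\|v\|_2^2+\sum_{j\notin F}|v_j|(\theta-|v_j|)_+$.*

*Proof.* If the current vector has two fractional entries $j,j'$ of the same sign in one block, choose the direction $e_j-e_{j'}$. Otherwise, suppose two blocks have two fractional entries each. Label them $j_+,j_-$ and $l_+,l_-$ according to sign, and choose $e_{j_+}-e_{j_-}-e_{l_+}+e_{l_-}$.

In both cases, consider the maximal segment in the chosen direction on which property 1 holds. The current vector is an interior point of it. Move to one of its endpoints, with probabilities that give the step mean zero. The number of fractional entries decreases, so the process stops. When it stops, the fractional indices are as described in property 2.

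The count in property 2 follows from $\|\tilde v_J\|_1=\|v_J\|_1$. Property 3 follows from $\mathbb E\tilde v_j^2\le\theta\,\mathbb E|\tilde v_j|=\theta|v_j|$ for $j\in J$. ∎

We call $\tilde v$ a *rounding of $v$ at level $\theta$ with $F$ frozen*. Martingale increments are uncorrelated. Hence every quadratic form $B$ that is nonnegative on vectors of order at most $2$ satisfies
$$B(v)\le\mathbb EB(\tilde v).\tag{3}$$

### 3.2 Two Auxiliary Inequalities

The first inequality is a constrained form of the transfer principle of Oliveira (2016) and Lecué and Mendelson (2017).

**Lemma 2.** *Let $k\ge3$ and $\delta^-\le\delta^+$. Suppose that $Q(v)\ge\delta^-\|v\|_2^2$ for all $v\in V$ of order at most $k$, and $Q(v)\le\delta^+\|v\|_2^2$ for all $v\in V$ of order at most $2$. Then, for all $h\in V$,*
$$Q(h)\ge\delta^-\|h\|_2^2-\frac{\delta^+-\delta^-}{k-2}\|h\|_1^2.$$

*Proof.* Round $h\ne0$ at level $\theta=\|h\|_1/(k-2)$ with nothing frozen. Then $\tilde h$ has order at most $k-1$. For $B=\delta^+\|\cdot\|_2^2-Q$, inequality (3) and Lemma 1 give $B(h)\le(\delta^+-\delta^-)(\|h\|_2^2+\theta\|h\|_1)$. ∎

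For $t,\omega>0$, define
$$\Gamma(t,\omega)=\begin{cases}(\omega+1)^2/t,&t\le\omega+1,\\ 1+\omega^2/(t-1),&t\ge\omega+1.\end{cases}$$
Then $\Gamma>1$. By Cauchy–Schwarz, $\Gamma(t,\omega)\le1+\omega^2/(t-1)$ for every $t>1$.

**Lemma 3.** *Let $0\le L\le1$, let $t,\omega,\theta>0$, and let $x_1,\dots,x_s\ge0$ have sum $x>0$. Put $T=ts\theta-\sum_j\min(\theta,x_j)$. Then*
$$\sum_j\{(1-L)x_j^2-Lx_j(\theta-x_j)_+\}-L\theta T\ \ge\ \{1-L\Gamma(t,\omega)\}\frac{x^2}s-2L\theta(T-\omega x).$$

*Proof.* For $u\ge0$ let
$$c(u)=2\theta u+(u-\theta)_+^2=u^2+u(\theta-u)_++\theta\min(\theta,u).$$
The left side equals $\sum_j\{x_j^2-Lc(x_j)\}+Lts\theta^2-2L\theta T$. The function $u^2-Lc(u)$ is convex, so with $\bar x=x/s$ this is at least
$$s\bar x^2-Ls\{2(\omega+1)\theta\bar x+(\bar x-\theta)_+^2-t\theta^2\}-2L\theta(T-\omega x).$$
As a function of $\theta$, the expression in braces has derivative $2\{\omega\bar x+\min(\theta,\bar x)-t\theta\}$. This changes sign once, from positive to negative. It does so at $\theta=(\omega+1)\bar x/t$ if $t\le\omega+1$, and at $\theta=\omega\bar x/(t-1)$ otherwise. The maximum value is $\Gamma(t,\omega)\bar x^2$. ∎

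## 4 Non-asymptotic Error Analysis

Fix $\kappa\in(1,\infty]$ and put
$$\lambda_\pm=(1\pm1/\kappa)\lambda,\qquad a=\frac{\lambda_+}{\lambda_-}=\frac{\kappa+1}{\kappa-1},\qquad D(v)=a\|v_S\|_1-\|v_{S^c}\|_1.$$
Thus $\lambda_-=2\lambda/(a+1)$, and $\kappa=\infty$ corresponds to $a=1$.

**Definition 2.** Let $t_0=4(a+1)/(a+3)$. The *isometry threshold* is
$$\delta^*(t,a)=\begin{cases}\dfrac{t}{4(a+1)-t},&0<t\le t_0,\\[3mm] \dfrac{t-1}{a+\sqrt{t(t-1+a^2)}},&t\ge t_0.\end{cases}$$

Both branches equal $1/(a+2)$ at $t_0$. On the second branch,
$$(1+a\delta^*)^2=t(1-\delta^{*2}),\qquad \frac1{a+2}\le\delta^*<1.\tag{4}$$

**Definition 3.** For an integer $r\ge0$, the *trimmed inlier form* is
$$q_r(v)=\min_{|R|\le r}\ \frac1n\sum_{i\in\mathcal I_\tau\setminus R}(z_i^\top v)^2.$$

**Assumption 1.** $|\zeta^\top v|\le(\lambda/\kappa)\|v\|_1$ for all $v\in V$.

This follows from the score condition $\|(I-CC^\top)\zeta\|_\infty\le\lambda/\kappa$ of Hua et al. (2026).

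**Assumption 2.** There are an integer $k\ge3$ and constants $0<\delta^-\le\delta^+$ such that every $v\in V$ of order at most $k$ satisfies
$$q_r(v)\ge\delta^-\|v\|_2^2,\qquad \frac1n\|Zv\|_2^2\le\delta^+\|v\|_2^2,\qquad\text{where } r=\Big\lfloor\frac{32a\,ns\lambda^2}{\delta^-\tau^2}\Big\rfloor.$$

For $\lambda\asymp\tau\sqrt{(\log p)/n}$, the number $r$ is of order $s\log p$. For fixed $\lambda$ and large $\tau$, it is zero. Stability under the deletion of rows is related to the spreadness condition of d'Orsi et al. (2021), but here it is needed only on sparse vectors.

For $h\in V$, let $\Phi(h)$ be the objective in (1) at $\beta^*+h$ minus its value at $\beta^*$. As in Hua et al. (2026), we use the secant weights
$$W_i=\frac{\psi_\tau(\epsilon_i)-\psi_\tau(\epsilon_i-z_i^\top h)}{z_i^\top h}\in[0,1],\qquad Q_h(v,w)=\frac1n\sum_iW_i(z_i^\top v)(z_i^\top w),$$
with $W_i=1$ if $z_i^\top h=0$. We write $v\sqsubseteq h$ if $v\in V$ and each $v_j$ lies between $0$ and $h_j$.

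The second part of the next lemma counts residuals that may leave the quadratic region, a device also used by Sasai and Fujisawa (2020).

**Lemma 4.** *Let $h\in V$.*

1. *If $v\sqsubseteq h$ and $\Phi(h-\eta v)\ge\Phi(h)$ for all $\eta\in[0,1]$, then $Q_h(v,h)\le\zeta^\top v+\lambda(\|v_S\|_1-\|v_{S^c}\|_1)$.*
2. *If $r\ge\lfloor4nQ_h(h)/\tau^2\rfloor$, then $q_r(v)\le Q_h(v)\le\|Zv\|_2^2/n$ for all $v\in V$.*

*Proof.* The derivative of the loss along $h-\eta v$ at $\eta=0$ is $\zeta^\top v-Q_h(v,h)$. The penalty increases by at most $\eta\lambda(\|v_S\|_1-\|v_{S^c}\|_1)$. This proves part 1.

An inlier with $|z_i^\top h|\le\tau/2$ has $W_i=1$. Every other inlier has $W_i(z_i^\top h)^2\ge\tau^2/4$, so there are at most $4nQ_h(h)/\tau^2$ of them. This proves part 2. ∎

Call $h\in V$ *$r$-stationary* if there is a positive semidefinite form $Q$ on $V$ with $q_r\le Q\le\|Z\cdot\|_2^2/n$ such that
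$$Q(v,h)\le\lambda_-D(v)\qquad\text{for all }v\sqsubseteq h.\tag{5}$$
Taking $v=h$ gives $D(h)\ge0$ and $Q(h)\le\lambda_+\|h_S\|_1$.

**Lemma 5.** *Let Assumption 1 hold, let $x_0>0$, and put $r=\lfloor4n\lambda_+x_0/\tau^2\rfloor$. If every $r$-stationary $h$ has $\|h_S\|_1\le x_0$, then $\hat\beta-\beta^*$ is $r$-stationary for every minimizer $\hat\beta$.*

*Proof.* Choose $x_1>x_0$ with $\lfloor4n\lambda_+x_1/\tau^2\rfloor=r$. The function $\Phi$ is continuous and coercive, so it has a minimizer on $\mathcal D=\{h\in V:\|h_S\|_1\le x_1\}$. Let $h$ be any such minimizer.

If $v\sqsubseteq h$, then $h-\eta v\in\mathcal D$ for $\eta\in[0,1]$. Lemma 4(1) and Assumption 1 therefore give (5) with $Q=Q_h$. In particular $Q_h(h)\le\lambda_+x_1$, so Lemma 4(2) shows that $h$ is $r$-stationary. Hence $\|h_S\|_1\le x_0$.

Suppose a global minimizer lay outside $\mathcal D$. By convexity, the segment joining it to $h$ would contain a minimizer $h'$ over $\mathcal D$ with $\|h'_S\|_1=x_1$, which we have just excluded. Thus every global minimizer lies in $\mathcal D$ and is $r$-stationary. ∎

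The next lemma is the central step.

**Lemma 6.** *Let $k\ge3$, $N=k-2$, $t=N/s$, $\delta^->0$ and $\Delta=\delta^+-\delta^->0$. Let $Q$ be positive semidefinite on $V$, with $\delta^-\|v\|_2^2\le Q(v)\le\delta^+\|v\|_2^2$ for all $v$ of order at most $k$. Suppose that some $\mu\in(0,1/2]$ satisfies*
$$\frac{\Gamma(t,\omega)}{4\mu(1-\mu)}<\frac{\delta^+}{\Delta},\qquad\text{where }\omega=1+(a-1)\mu.\tag{6}$$
*Then every $h\in V$ satisfying (5) has $\|h\|_1\le4(1-\mu)N\lambda_-/\Delta$.*

*Proof.* Dividing $Q$ and $\lambda$ by $\delta^+$, we may assume $\delta^+=1$. Put
$$L=\frac{\Delta}{4\mu(1-\mu)},\qquad\theta_0=\frac{\lambda_-}{2L\mu}.$$
Then $L<L\Gamma(t,\omega)<1$, and the claimed bound is $2N\theta_0$. Suppose that $\|h\|_1>2N\theta_0$. Since $D(h)\ge0$, we have $h_S\ne0$. We construct a vector $v\sqsubseteq h$ that violates (5).

*Step 1: a family of test vectors.* For $\theta>0$, put $\ell=\theta/\mu$ and $\alpha=\theta/(\theta+\theta_0)$. In each block, sum $\min(|h_j|,\ell)$ over the indices $j\notin S$ with $h_j>0$, and separately over those with $h_j<0$. Call the sign with the smaller sum the *minor sign* of the block, breaking ties arbitrarily.

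Set $d_S=0$. Off $S$, set $d_j=\mathrm{sign}(h_j)\min(|h_j|,\ell)$. Then, in each block, multiply the entries of the non-minor sign by a common factor in $[0,1]$ that makes the block sum zero. We obtain $d\sqsubseteq h$ with $\|d\|_\infty\le\ell$. The norm $\|d\|_1$ is twice the total of the smaller sums, so it is continuous in $\theta$ and tends to $0$ as $\theta\to0$.

Define
$$g=\alpha(h-d),\qquad v=g+d,\qquad x=\|g_S\|_1>0,\qquad T=\tfrac12\|g\|_1+\mu\|d\|_1.$$
Then $v\sqsubseteq h$ and
$$h=v+(\theta_0/\theta)\,g.\tag{7}$$

Let $F$ be the set of $j\notin S$ for which $h_j$ has the minor sign and $|h_j|>\ell$. On $F$ we have $|d_j|=\ell$. The nonzero entries of $g$ with the minor sign lie in $S\cup F$. They carry exactly half of $\|g\|_1$, because $g\in V$. Hence
$$\|g_{(S\cup F)^c}\|_1\le\tfrac12\|g\|_1\le x+\|g_F\|_1.\tag{8}$$
Since $T=\mu\|v\|_1+\frac12(1-2\mu)\|g\|_1$ and $\|v\|_1=(a+1)x-D(v)$, it follows that
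$$T-\omega x\le-\mu D(v)+(1-2\mu)\|g_F\|_1.\tag{9}$$

*Step 2: choice of $\theta$.* We have $\|g\|_1=\alpha(\|h\|_1-\|d\|_1)$ and $g_S=\alpha h_S$. The function
$$\theta\longmapsto\frac1\theta\Big\{T+\sum_{j\in S}\min(\theta,|g_j|)\Big\}$$
is therefore continuous. It tends to $0$ as $\theta\to\infty$, and its lower limit as $\theta\to0$ is at least $\|h\|_1/(2\theta_0)>N$. Fix a value of $\theta$ at which it equals $N$.

*Step 3: rounding.* Let $\tilde g$ be a rounding of $g$ at level $\theta$ with $F$ frozen. Independently, let $\tilde d$ be a rounding of $d$ at level $\ell$ with nothing frozen.

The non-fractional entries of $\tilde d$ lie in $\{0,\pm\ell\}$ and its block sums vanish, so no block has exactly one fractional entry. Thus $\tilde d$ has either no fractional entry or two, and in both cases $\|\tilde d\|_0<\|d\|_1/\ell+2$. Moreover $F\subseteq\operatorname{supp}\tilde d$.

Suppose that $K=\operatorname{supp}\tilde g\cup\operatorname{supp}\tilde d$ meets $b$ blocks. Then $\tilde g$ has at most $b+1$ fractional entries. By Lemma 1, (8) and Step 2,
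$$|K|<\sum_{j\notin F}\min(1,|g_j|/\theta)+(b+1)+\frac{\mu\|d\|_1}{\theta}+2\le N+b+3.$$
Therefore $|K|-b\le k$, and every linear combination of $\tilde g$ and $\tilde d$ has order at most $k$.

*Step 4: polarization.* Let $B=\|\cdot\|_2^2-Q$. On the span of $\tilde g$ and $\tilde d$ we have $0\le B\le\Delta\|\cdot\|_2^2$. Consequently
$$4\mu(1-\mu)B(\tilde g,\tilde g+\tilde d)=B(\tilde g+\mu\tilde d)-B\big((1-2\mu)\tilde g-\mu\tilde d\big)\le\Delta\|\tilde g+\mu\tilde d\|_2^2.$$
By (3) and independence, $B(g,v)\le\mathbb EB(\tilde g,\tilde g+\tilde d)\le L\,\mathbb E\|\tilde g+\mu\tilde d\|_2^2$. Lemma 1, (8) and $\|\tilde d\|_2^2\le\ell\|d\|_1$ give
$$\mathbb E\|\tilde g+\mu\tilde d\|_2^2\le\|g\|_2^2+2\mu\langle g,d\rangle+\sum_{j\in S}|g_j|(\theta-|g_j|)_++\theta T.$$
Now $Q(g,v)=\|g\|_2^2+\langle g,d\rangle-B(g,v)$. Also $\langle g,d\rangle\ge\ell\|g_F\|_1$ and $2L\mu\le L<1$. Hence
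$$Q(g,v)\ge\sum_{j\in S}\{(1-L)g_j^2-L|g_j|(\theta-|g_j|)_+\}-L\theta T+(1-2L\mu)\ell\|g_F\|_1.$$

By Step 2, Lemma 3 applies with $x_j=|g_j|$. We combine it with (9) and the identity $(1-2L\mu)\ell-2L\theta(1-2\mu)=(1-\Delta)\ell$ to obtain
$$Q(g,v)\ge\{1-L\Gamma(t,\omega)\}\frac{x^2}s+2L\mu\theta D(v)+(1-\Delta)\ell\|g_F\|_1>2L\mu\theta D(v).$$
Finally, by (7) and $Q(v)\ge0$,
$$Q(v,h)=Q(v)+\frac{\theta_0}\theta Q(g,v)>2L\mu\theta_0D(v)=\lambda_-D(v).$$
This contradicts (5). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold for an arbitrary partition into blocks, and put $t=(k-2)/s$. If*
$$\delta:=\frac{\delta^+-\delta^-}{\delta^++\delta^-}<\delta^*(t,a),\tag{10}$$
*then every minimizer in (1) satisfies*
$$\|\hat\beta-\beta^*\|_1\le4(a+1)\frac{s\lambda}{\delta^-}=\frac{8\kappa}{\kappa-1}\frac{s\lambda}{\delta^-},\qquad \|\hat\beta-\beta^*\|_2^2\le20(a+1)\frac{s\lambda^2}{(\delta^-)^2}.$$

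*Proof.* We first find $\mu\in(0,1/2]$ such that $\omega=1+(a-1)\mu$ satisfies
$$\frac{\Gamma(t,\omega)}{4\mu(1-\mu)}\le\frac{1+\delta^*}{2\delta^*}.\tag{11}$$
If $t\le t_0$, take $\mu=2/(a+3)$. Then $\omega+1=t_0$, and both sides equal $2(a+1)/t$. If $t>t_0$, take $\mu=\rho/(1+\rho)$ with $\rho=\sqrt{t/(t-1+a^2)}\le1$. The left side is then at most
$$\frac{(1+\rho)^2+(1+a\rho)^2/(t-1)}{4\rho}=\frac12+\frac{a+\sqrt{t(t-1+a^2)}}{2(t-1)}=\frac{1+\delta^*}{2\delta^*}.$$

Let $h$ be $r$-stationary, with $r$ as in Assumption 2. Its form $Q$ satisfies the eigenvalue bounds of Lemma 6, and these remain true when $\delta^+$ is increased. Since $\delta^+/\Delta=(1+\delta)/(2\delta)$, inequality (11) gives (6) as long as $0<\delta<\delta^*$. Let $\delta^+$ increase so that $\delta\uparrow\delta^*$, that is, so that $\Delta\uparrow\Delta^*=2\delta^*\delta^-/(1-\delta^*)$. Lemma 6 yields
$$\|h\|_1\le\frac{4(1-\mu)(k-2)\lambda_-}{\Delta^*}=\frac{4(1-\mu)}{a+1}\cdot\frac{t(1-\delta^*)}{\delta^*}\cdot\frac{s\lambda}{\delta^-}.\tag{12}$$

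If $t\le t_0$, the coefficient of $s\lambda/\delta^-$ is $8\{2(a+1)-t\}/(a+3)\le4(a+1)$. If $t>t_0$, then (4) gives
$$\frac{t(1-\delta^*)}{\delta^*}=\Big(a+\frac1{\delta^*}\Big)\frac{1+a\delta^*}{1+\delta^*}\le2(a+1)\cdot\frac{a+1}2,$$
so the coefficient is again at most $4(a+1)$.

Thus $\|h\|_1\le x_0:=4(a+1)s\lambda/\delta^-$. Since $4n\lambda_+x_0/\tau^2=32a\,ns\lambda^2/(\delta^-\tau^2)$, Lemma 5 shows that $\hat\beta-\beta^*$ is $r$-stationary. This proves the first bound.

For the second, apply Lemma 2 to $h=\hat\beta-\beta^*$ and use the first inequality in (12):
$$\delta^-\|h\|_2^2\le Q(h)+\frac{\Delta^*\|h\|_1^2}{k-2}\le(\lambda_++4\lambda_-)\|h\|_1\le5\lambda\|h\|_1.\qquad∎$$

**Remark 1.** For $k=2s+2$, condition (10) is $2\kappa\delta^->(\kappa+1)\delta^+$. This condition and the first part of (2) are not nested: ours concerns only sparse log-contrasts but asks for a smaller ratio. Theorem 2 shows that the smaller ratio is unavoidable. Since $\delta^*\to1$ as $t\to\infty$, any fixed ratio $\delta^+/\delta^-$ is admissible at an order proportional to $s$.

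**Remark 2.** Lemmas 4 and 5 hold for an arbitrary constraint matrix $C$. Suppose that $q_r(h)\ge\gamma\|h_S\|_1^2/s$ for all $h\in V$ with $D(h)\ge0$, where $r=\lfloor4ns\lambda_+^2/(\gamma\tau^2)\rfloor$. Taking $v=h$ in (5) and $x_0=s\lambda_+/\gamma$ in Lemma 5 gives the compatibility-type bound $\|\hat\beta-\beta^*\|_1\le2as\lambda/\gamma$.

The restricted eigenvalue and localization conditions of Hua et al. (2026) imply this hypothesis with $\gamma=\phi_I/2$. Indeed, deleting $r$ rows lowers the restricted eigenvalue by at most $rK_Z^2/n$, which is less than $\phi_I/2$ by (2). So trimming is a weaker requirement than their localization, and their setting needs neither $k_0$ nor $\phi_0$ for an error of order $s\lambda$.

## 5 Sharpness of the Conditions

### 5.1 The Isometry Threshold

As in Cai and Zhang (2014), the counterexample nearly annihilates a single direction. Its shape is specific to the zero-sum constraint: the entries of one sign are concentrated, and those of the other sign are diffuse.

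**Theorem 2.** *Fix $\kappa\in(1,\infty]$, $t>0$ and $0<\delta^-<\delta^+$ with $\delta>\delta^*(t,a)$. Let $s$ be sufficiently large, and consider any partition that has a block of size at least $2s^2$. For all $\lambda,M>0$, there are a log-composition matrix $Z$ with $n=p-m$ rows, a vector $\beta^*\in V$ with $s$ nonzero entries, and a noise vector $\epsilon$ with the following property. For all sufficiently large $\tau$, Assumptions 1 and 2 hold with $k=\lfloor ts\rfloor+2$, and every minimizer in (1) satisfies*
$$\|\hat\beta-\beta^*\|_1\ge M.$$
*If $\kappa=\infty$, one can take $\epsilon=0$.*

*Proof.* Put $u=1/2$ if $t\le t_0$, and $u=(1-\delta^*)/(1+a\delta^*)$ otherwise. By Definition 2 and (4), we have $0<u\le1/2$ and
$$\frac{1-2u+tu^2}{1+(a-1)u}=\frac{2\delta^*}{1+\delta^*}.\tag{13}$$
Let $G$ be the large block. Define $h^0\in V$, supported in $G$, to have

- the value $1$ on a set $S_0$ of size $s-1$;
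- the value $2u$ on $n_+=\lfloor(a-1)(s-1)/(4u)\rfloor$ further indices;
- a common negative value, of size $O(1/s)$, on $s^2$ further indices.

Let $S$ consist of $S_0$ and one of the negative indices. Then $D(h^0)>a(s-1)-(s-1+4un_+)\ge0$. Also $\|h^0\|_2^2\ge s\{1+(a-1)u\}-O(1)$.

Let $v\in V$ have order at most $k$. It has at most $ts+3$ nonzero entries in $G$, and $\langle v,h^0\rangle=\langle v,h^0-u\mathbf 1_G\rangle$. The squared entries of $h^0-u\mathbf 1_G$ equal $u^2+(1-2u)$ on $S_0$ and are at most $u^2+O(1/s)$ elsewhere. Cauchy–Schwarz and (13) give
$$\frac{\langle v,h^0\rangle^2}{\|h^0\|_2^2}\le\Big\{\frac{2\delta^*}{1+\delta^*}+O(1/s)\Big\}\|v\|_2^2.$$
For $\eta\in(0,1)$, consider the positive definite form
$$Q(v)=\delta^+\Big\{\|v\|_2^2-(1-\eta)\frac{\langle v,h^0\rangle^2}{\|h^0\|_2^2}\Big\}.$$
Since $(1-\delta^*)/(1+\delta^*)>\delta^-/\delta^+$, for large $s$ and all $\eta$ we have $\delta^-\|v\|_2^2\le Q(v)\le\delta^+\|v\|_2^2$ on vectors of order at most $k$.

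Choose $Z$ with $n=\dim V$ rows such that $\|Zv\|_2^2/n=Q(v)$ on $V$. Adding a constant to each row does not change $Z$ on $V$, so we may assume $\sum_je^{z_{ij}}=1$ for all $i$. As $Z:V\to\mathbb R^n$ is bijective, there is a vector $\epsilon$ with
$$\epsilon^\top Zv/n=(\lambda/\kappa)\langle\mathrm{sign}(h^0),v\rangle\qquad\text{for all }v\in V.$$
For large $\tau$, all observations are inliers and $r=0$. Both assumptions then hold.

For $b>0$, let $\beta^*$ equal $-b$ on $S_0$, equal $(s-1)b$ at the remaining index of $S$, and vanish elsewhere. Since $h_\tau(x)\le x^2/2$, with equality at $x=\epsilon_i$,
$$\Phi(bh^0)\le\tfrac12\eta\delta^+b^2\|h^0\|_2^2-b\lambda_-D(h^0).$$
Take $b=2aM/D(h^0)$, and take $\eta$ so small that the right side is at most $-\lambda_+M$. Convexity and Assumption 1 give $\Phi(h)\ge-\lambda_+\|h\|_1$ for all $h\in V$. Hence every minimizer of $\Phi$ has $\ell_1$ norm at least $M$. ∎

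### 5.2 The Error Rate and the Trimming Level

Let $s$ be even, and let $v\in V$ have $s$ entries equal to $\pm1/\sqrt s$ and no other nonzero entries. Extend $v$ to an orthonormal basis of $V$. Let the rows of $Z$ be $r_0$ copies of each basis vector, multiplied by $\sqrt{n/r_0}$, where $n=r_0\dim V$. Take $\epsilon=0$ and $\beta^*=bv$ with $b$ large. For all $w\in V$,
$$\|Zw\|_2^2/n=\|w\|_2^2,\qquad q_r(w)\ge(1-r/r_0)\|w\|_2^2.$$

For large $\tau$ we have $\hat\beta=\beta^*-\lambda\,\mathrm{sign}(\beta^*)$, whose $\ell_1$ error is $s\lambda$. So the rate in Theorem 1 cannot be improved.

Now choose $\tau$ so that $r_0=ns\lambda^2/(4\tau^2)$. For every $r<\delta^*r_0$, the eigenvalue bounds and (10) hold with $\delta^-=1-r/r_0$ and $\delta^+=1$. However,
$$\Phi(-bv)\le\tau b\sqrt{r_0/n}-\lambda b\sqrt s=-\lambda b\sqrt s/2.$$
Since $\Phi(h)\ge-\lambda\|h\|_1$, the error is at least $b\sqrt s/2$, which is unbounded in $b$. So the factor $32a$ in Assumption 2 cannot be replaced by an arbitrarily small constant.

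## 6 Random Designs with Outliers

We now apply Lemmas 2 and 4 to random designs, allowing outliers that may violate Assumption 1.

**Assumption 3.** The pairs $(z_i,\epsilon_i^0)$ are i.i.d. with $\mathbb E\{\psi_\tau(\epsilon_1^0)\mid z_1\}=0$. For some $u,\pi,\Lambda>0$,
$$\mathbb P\big(|\epsilon_1^0|\le\tau/2,\ |z_1^\top v|\ge u\|v\|_2\big)\ge\pi\quad\text{for all }v\in V,$$
and $\mathbb E(z_{1j}-z_{1l})^2\le\Lambda$ whenever $j,l$ share a block. The noise $\epsilon$ differs from $\epsilon^0$ in at most $o$ entries, whose positions and values may depend on all the data.

Let $\mathcal E$ be the event that $n^{-1}\sum_i(z_{ij}-z_{il})^2\le\Lambda$ whenever $j,l$ share a block. Define
$$\Omega=\inf_{b\ge0}\ \sup_{v\in V,\ \|v\|_2\le1}\Big\{\frac{ob}n+\mathbb E(|z_1^\top v|-b)_+\Big\}.$$

**Theorem 3.** *Let Assumption 3 hold, let $\nu\ge\log(ep/s)$, and take $\lambda=110\tau\sqrt{\Lambda\nu/n}$. There are constants $c_1,c_2>0$, depending only on $u,\pi,\Lambda$, such that the following holds. If $\sqrt{s\nu/n}+\Omega\le c_1$ and $o\le\pi n/8$, then with probability at least $1-10e^{-\nu}-e^{-\pi^2n/8}-5\mathbb P(\mathcal E^c)$,*
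$$\|\hat\beta-\beta^*\|_2\le c_2\tau\Big(\sqrt{\frac{s\nu}n}+\Omega\Big),\qquad \|\hat\beta-\beta^*\|_1\le c_2\tau\Big(s\sqrt{\frac\nu n}+\Omega^2\sqrt{\frac n\nu}\Big).$$

*Proof.* Put $\sigma=\sqrt{\Lambda\nu/n}$, $\rho=\sqrt s+\Omega/\sigma$ and $\mathcal T=\{v\in V:\|v\|_2\le1,\ \|v\|_1\le\rho\}$. Note that $\sigma\rho$ is small when $c_1$ is small.

Each $v\in V$ is a nonnegative combination of within-block differences $e_j-e_l$ with total weight $\|v\|_1/2$. Hence $\mathbb E(z_1^\top v)^2\le\Lambda\|v\|_1^2/4$, and on $\mathcal E$ also $\|Zv\|_2^2/n\le\Lambda\|v\|_1^2/4$. Subtracting a reference column within each block does not change $Z$ on $V$. We may thus assume that on $\mathcal E$ every column has squared norm at most $n\Lambda$.

*Step 1: the score.* Condition on a design in $\mathcal E$. Let $\xi=n^{-1}\sum_iw_iz_i$, where the $w_i\in[-1,1]$ are independent and centered. Hoeffding's inequality gives $\mathbb E(|\xi_j|-2\sigma)_+^2\le4(\Lambda/n)e^{-2\nu}$. The supremum $U=\sup_{v\in\mathcal T}|\xi^\top v|$ is at most $2\sigma\rho+\{\sum_j(|\xi_j|-2\sigma)_+^2\}^{1/2}$, so
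$$\mathbb E(U-2\sigma\rho)_+^2\le2\sigma^2\rho^2e^{-\nu}.\tag{14}$$
Take $w_i=\psi_\tau(\epsilon_i^0)/\tau$. By Markov's inequality, the uncontaminated score is at most $3\tau\sigma\rho$ on $\mathcal T$, except with conditional probability $2e^{-\nu}$.

Next choose $b$ attaining the infimum in $\Omega$ to within $\sigma\rho$, and let $f(x)=(|x|-b)_+$. For Rademacher signs $w_i$, put $U'=\sup_{v\in\mathcal T}|n^{-1}\sum_iw_if(z_i^\top v)|$. The contraction inequality states that $\mathbb EH(U'/2)\le\mathbb EH(U)$ for nonnegative convex nondecreasing $H$ (Ledoux and Talagrand, 1991, Theorem 4.12). With (14), it gives $\mathbb P(U'>6\sigma\rho)\le2e^{-\nu}+\mathbb P(\mathcal E^c)$.

Symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7) states that
$$\mathbb P\Big(\sup_{v\in\mathcal T}\Big|\frac1n\sum_if(z_i^\top v)-\mathbb Ef(z_1^\top v)\Big|>x\Big)\le4\,\mathbb P(U'>x/4)$$
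whenever $nx^2\ge8\sup_{v\in\mathcal T}\operatorname{Var}f(z_1^\top v)$. The variances are at most $\Lambda\rho^2/4$, so we may take $x=24\sigma\rho$. Outside the exceptional event, the inequality $|z_i^\top v|\le b+f(z_i^\top v)$ gives
$$\frac1n\sum_{i\in O}|z_i^\top v|\le\Omega+25\sigma\rho\le26\sigma\rho\qquad\text{for all }|O|\le o,\ v\in\mathcal T.$$
Contamination changes each $\psi_\tau(\epsilon_i^0)$ by at most $2\tau$. Hence $\sup_{\mathcal T}|\zeta^\top v|\le55\tau\sigma\rho$, and by homogeneity
$$|\zeta^\top v|\le\tfrac\lambda2\max(\rho\|v\|_2,\|v\|_1)\qquad\text{for all }v\in V.\tag{15}$$

*Step 2: sparse eigenvalues.* Put $\delta^-=\pi u^2/4$ and $k=2+\lceil50\Lambda\rho^2/\delta^-\rceil$. Assumption 3 gives $\delta^-\le\Lambda$, so $k\ge s$. The events in Assumption 3 indexed by $2k$-sparse vectors form a class of VC dimension $O(k\nu)$, and $k\nu/n$ is at most a constant multiple of $\sigma^2\rho^2$.

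For small $c_1$, the VC inequality and the bounded differences inequality show that all these events have empirical frequency at least $\pi/2$, except with probability $e^{-\pi^2n/8}$. With $r=\lfloor\pi n/8\rfloor$, it follows that $q_r(v)\ge\delta^-\|v\|_2^2$ for all $v$ of order at most $k$. Vectors of order at most $2$ are $4$-sparse, so on $\mathcal E$ they satisfy $\|Zv\|_2^2/n\le\Lambda\|v\|_2^2$.

*Step 3: conclusion.* The function $\Phi$ is nonincreasing along the segment from $0$ to $\hat\beta-\beta^*$. For $h$ on this segment, Lemma 4(1) and (15) give
$$0\le Q_h(h)\le\tfrac\lambda2(5\rho\|h\|_2-\|h\|_1).\tag{16}$$
Suppose that some such $h$ has $\|h\|_2=6\lambda\rho/\delta^-$. For small $c_1$,
$$4nQ_h(h)/\tau^2\le60n\lambda^2\rho^2/(\delta^-\tau^2)\le\pi n/8.$$
Lemma 4(2), Lemma 2 and $\|h\|_1\le5\rho\|h\|_2$ then give $Q_h(h)\ge\delta^-\|h\|_2^2/2$. By (16), $\|h\|_2\le5\lambda\rho/\delta^-$, a contradiction.

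Hence $\|\hat\beta-\beta^*\|_2<6\lambda\rho/\delta^-$, and (16) gives $\|\hat\beta-\beta^*\|_1\le30\lambda\rho^2/\delta^-$. ∎

**Remark 3.** For $o=0$ we have $\Omega=0$, and $\nu=\log(ep/s)$ gives the minimax rates of sparse regression (Bellec et al., 2018). If $\mathbb E|z_1^\top v|^w\le1$ for all unit vectors $v\in V$ and some $w\ge2$, then $\Omega\le2(o/n)^{1-1/w}$. For sub-Gaussian log-contrasts, $\Omega\lesssim(o/n)\sqrt{\log(en/o)}$, and $\mathbb P(\mathcal E^c)\le p^2e^{-n}$ for a suitable constant $\Lambda$. The tuning does not depend on $o$.

For comparison, in the unconstrained problem with Gaussian rows, the outlier terms of Dalalyan and Thompson (2019) and Sasai and Fujisawa (2020) contain a power of $\log n$. Chinot (2020) obtains $o/n$ with a penalty that depends on $o$. Thompson (2020) obtains $(o/n)\log(n/o)$ for sub-Gaussian rows with a sorted loss. We do not claim that $\Omega$ is the minimax contamination term.

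## 7 Conclusions

We have determined how well conditioned a design must be on sparse log-contrasts for the constrained Huber–Lasso to admit an error bound under the score condition. Below $\delta^*(t,a)$, the $\ell_1$ error is at most $4(a+1)s\lambda/\delta^-$ for every subcomposition structure. Above it, the worst-case error is infinite once $s$ and one block are large. The error rate and the number of trimmed samples are optimal up to constants depending on $t$ and $\kappa$. The boundary case $\delta=\delta^*$ is not settled here, and a larger threshold may be available when all blocks are small.
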